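\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\I{{\bf I}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\Y{{\bf Y}}
\def\CU{{\boldsymbol{\mathcal U}}}
\def\CV{{\boldsymbol{\mathcal V}}}
\def\CW{{\boldsymbol{\mathcal W}}}
\def\CE{{\mathcal E}}
\def\CG{{\mathcal G}}
\def\CH{{\mathcal H}}
\def\bg{{\bf g}}
\def\bq{{\bf q}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bxi{{\boldsymbol\xi}}
\def\one{{\bf 1}}
\def\hd{{\rm hdmx}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Training 0/1 Deep Neural Networks of Linear Size to Global Optimality via Block Coordinate Descent}
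\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Step activations leave deep neural networks (DNNs) without a usable gradient. Zhang, Zhou, Li and Xiu proposed to train such 0/1 DNNs by block coordinate descent (BCD) on a penalty function, and studied its stationary points. We prove that, once the blocks are regrouped, BCD finds a global minimizer of the training error with a number of weights linear in the number $N$ of samples. The inputs are arbitrary separated points. The network is fully connected, has no biases, and starts from independent Gaussian weights. Its depth must be at least logarithmic in its width, and its width may be as small as polylogarithmic in $N$. With probability $0.99$, for all labellings at once, the method reaches zero error in polynomial time. It exploits the instability of deep step networks: inverting one nearly undecided neuron redraws the prediction for a sample, and the inversions needed by all samples turn out to be simultaneously realizable. A matching lower bound shows that the weights move by the least possible amount, up to a constant factor. We also obtain a nearly optimal $\ell_{2,0}$ penalty and a minimax classification rate.
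\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{neuron} in the model of McCulloch and Pitts \cite{MP} outputs a single bit. One such neuron is trained, with a guarantee, by the perceptron rule. Deep networks of them have resisted a similar theory because their loss is piecewise constant in the weights. Zhang, Zhou, Li and Xiu \cite{ZZLX} named these networks 0/1 DNNs and asked whether they can be trained directly, with no surrogate for the activation or its derivative. They proposed BCD on a penalty function and analysed its stationary points. This paper proves that a BCD method for that penalty function finds a network with zero training error, starting from a standard random initialization and using only a constant number of weights per sample.

\subsection{The training problem for 0/1 DNNs}
Consider $h$ layers with weights $\CW=\{\W_1,\dots,\W_h\}$, where $\W_i\in\R^{d_i\times d_{i-1}}$ and $d_h=K\ge2$ is the number of classes. The data are inputs $\bx_s\in\R^{d_0}$ and one-hot labels $\by_s\in\R^K$, $s\in[N]$. The model of \cite{ZZLX} is
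\begin{equation}\label{OP}
\begin{aligned}
&\min_{\CW}\ \tfrac1{2N}\textstyle\sum_{s=1}^N\|\by_s-\widetilde\by_s\|^2+g(\CW),\\
&\widetilde\by_s=(\W_h(\cdots(\W_1\bx_s)_{0/1}\cdots)_{0/1})_{\hd}.
\end{aligned}
\end{equation}
Here $(\cdot)_{0/1}$ is the indicator of the positive entries and $(\cdot)_\hd$ is the indicator of the maximal entries. The regularizer is $g(\CW)=\sum_i(\lambda\|\W_i\|_{2,0}+\frac\gamma2\|\W_i\|^2)$, where $\|\cdot\|_{2,0}$ counts nonzero columns.

Rescaling the weights does not change the outputs, so the last term of $g$ can be made arbitrarily small. We therefore fix the architecture, minimize the training error, and return to the $\ell_{2,0}$ term in Corollary \ref{cor-l20}.

\subsection{Prior Arts}
{\bf a) Training without backpropagation.} Madaline Rule II \cite{WW} tentatively inverts the neurons closest to their thresholds and keeps the inversions that help. The methods in \cite{GMD,FD} choose binary targets for the hidden neurons and then train each neuron separately. Our algorithm borrows both ideas. Its analysis must show that the chosen targets are linearly separable, which is the difficulty identified in \cite{FD}. These works, like the recent projection method \cite{EL}, give no global convergence guarantee.

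For continuous activations, BCD converges to stationary points \cite{ZLLY}. Akiyama \cite{Ak} proved convergence to global minima for strictly increasing Lipschitz activations, and for ReLU with skip connections, when the inputs are linearly independent. This requires $N\le d_0$. For step activations, global optimization takes polynomial time if the input dimension and the architecture are fixed \cite{KCB}. Convex reformulations \cite{EGLP} are tractable for data of bounded rank or when a layer shatters the data.

{\bf b) Memorization.} Counting shows that a threshold network needs $\Omega(N/\log N)$ weights to fit all labellings \cite{Baum}. Answering a question of Baum, Vershynin \cite{Ver} showed that $O(N\log^5N)$ weights suffice for separated inputs and general deep architectures. Rajput {\em et al.} \cite{RSPK} obtained $O(N\log^2N)$ for a specific architecture, plus a term nearly linear in the inverse separation. Both papers construct the weights explicitly. For smooth activations and random data, Bombari {\em et al.} \cite{BAM} proved that gradient descent succeeds from a special initialization when the last two hidden layers are joined by $\omega(N\log^8N)$ weights.

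{\bf c) Random deep networks.} These can be chaotic, in the sense that nearby inputs decorrelate with depth \cite{Poole}. Das {\em et al.} \cite{Das} proved this for sign networks of finite width and deduced that such networks are hard to learn. Mean field theory accordingly predicts a bounded trainable depth for quantized activations \cite{BGS}. We show that chaos is no obstacle to minimizing the training error, and we use it as the main tool.

\subsection{Motivation and contributions}
A stationary point of a penalty function need not classify well. A useful guarantee should concern the error of the network itself. It should also cover widths far below $N$, where training the output layer alone cannot succeed. We make three contributions.

\begin{itemize}[leftmargin=20pt]
\item[C1)] We prove global convergence at linear size (Theorem \ref{thm-main}). Suppose that the inputs have pairwise angles at least $\delta$, all hidden layers have width $m$, and $L=\ln(Nhm)$. If
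\[
m\ge C\max\{L^5,L/\delta\},\quad h\ge C\ln m,\quad hm^2\ge CN,
\]
then with probability $0.99$ the method fits every labelling in polynomial time. The constant $C$ depends only on $K$. Unequal widths are also allowed. To our knowledge, no training method for deep step networks was known to succeed from independent Gaussian weights at this size, even up to logarithmic factors.

\item[C2)] We determine how far a random 0/1 DNN is from an interpolating one. With $n$ trained neurons in layers of equal width and $P\asymp N$ trained weights, each row moves by a relative amount $O(1/n)$. No method can do better by more than a constant factor (Theorem \ref{thm-lower}).

\item[C3)] For almost all binary labellings, the $\ell_{2,0}$ penalty of the trained network can be made at most $O(\log N)$ times that of the best interpolating network of any architecture. With one additional random layer, the method attains the minimax rate for Lipschitz classification (Corollaries \ref{cor-l20} and \ref{cor-risk}).
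\end{itemize}

The method keeps the penalty function of \cite{ZZLX} but uses different blocks, for the reason given in Remark \ref{rem-frozen}. It leaves $O(\log m)$ layers at each end of the network at their initial values. Our constants are not optimized, and our dependence on $\delta$ is weaker than that of the construction in \cite{RSPK}.

\subsection{Organization and notation}
Section \ref{sec-model} introduces the two types of sub-problems, and Section \ref{sec-sub} solves them. Section \ref{sec-bcd} gives the algorithm and its guarantees. All proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and Frobenius norms. The \emph{code} of a sample in a hidden layer is the binary output of that layer. The symbol $c$ denotes a positive absolute constant whose value may change.

\section{Model Reformulation}\label{sec-model}
\subsection{Model reformulation}
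Let $\V_0=(\bx_1,\dots,\bx_N)$ and $\Y=(\by_1,\dots,\by_N)$. Following \cite{ZZLX}, treat the pre-activations $\CU=\{\U_i\}_{i\in[h]}$ and the codes $\CV=\{\V_i\}_{i\in[h-1]}$ as variables, and minimize
\begin{equation}\label{F}
\begin{aligned}
F(\CW,\CU,\CV):={}&\tfrac1{2N}\|\Y-(\U_h)_\hd\|^2\\
&+\tfrac{\tau_1}2\textstyle\sum_{i=1}^h\|\U_i-\W_i\V_{i-1}\|^2\\
&+\tfrac{\tau_2}2\textstyle\sum_{i=1}^{h-1}\|\V_i-(\U_i)_{0/1}\|^2,
\end{aligned}
\end{equation}
where $\tau_1,\tau_2>0$. If $F=0$, then $\CW$ classifies every sample correctly.

\begin{remark}\label{rem-frozen}
In \cite{ZZLX}, $\U_i$ and $\V_i$ are separate blocks. Start from a forward pass, where $F\le K/2$, and let $\tau_2>4K$. During any descent, every entry of $\V_i-(\U_i)_{0/1}$ has absolute value less than $1/2$. Hence no update of $\U_i$ with $\V_i$ fixed can change $(\U_i)_{0/1}$, and the hidden codes never move. We avoid this by grouping the activation variables by sample.
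\end{remark}

Let $m$ be the smallest hidden width. Put $L:=\ln(Nhm)$ and $b:=\lceil C_0\ln m\rceil$, where $C_0$ is the absolute constant of Lemma \ref{lem-geom}. We train the layers $i$ with $b+2\le i\le h-1-b$, and write $\CE$ for the set of their neurons. For a neuron $\nu\in\CE$ in layer $i$, define
\[
d(\nu):=d_{i-1},\qquad P:=\sum_{\nu\in\CE}d(\nu),\qquad \kappa_\nu:=\frac{d(\nu)}P .
\]
Thus $P$ is the number of trained weights, $\sum_\nu\kappa_\nu=1$, and $\kappa_\nu\le1/m$. For equal widths, $\kappa_\nu=1/|\CE|$.

Fix a failure probability $\varepsilon\in(0,1)$. The following assumption is in force in Lemmas \ref{lem-geom}--\ref{lem-light} and Theorems \ref{thm-sep} and \ref{thm-main}.

\begin{assumption}\label{ass}
The inputs are nonzero and have pairwise angles at least $\delta>0$. The initial weights are independent, and those in $\W_i$ have law $\mathcal N(0,2/d_{i-1})$. All hidden widths lie in $[m,m^{3/2}]$. For a sufficiently large constant $C=C(K,\varepsilon)$,
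\[
m\ge C\max\{L^5,L/\delta\}\qquad\text{and}\qquad P\ge CN .
\]
\end{assumption}

\subsection{Induced sub-problems}
A \emph{route} is a pair $r=(s,f)$ with $s\in[N]$ and $f\in\CE\cup\{\emptyset\}$. Its codes $\bv_r^i$ are obtained by passing $\bx_s$ through the initial network and inverting the output of neuron $f$. We say that $r$ \emph{flips} $f$. If $f=\emptyset$, nothing is inverted. The route is \emph{correct} if $(\W_h\bv_r^{h-1})_\hd=\by_s$.

Let $\bw_\nu$ be the initial row of a neuron $\nu\in\CE$ in layer $i$. The \emph{margin} of $\nu$ on $r$ is
\[
a(\nu,r):=|\ip{\bw_\nu}{\bv_r^{i-1}}|/\kappa_\nu .
\]
The \emph{cost} of a route is $T(s,f):=a(f,(s,\emptyset))$, with $T(s,\emptyset):=0$.

A route determines column $s$ of $\CU$ and $\CV$. We use its pre-activations and codes, except that the pre-activation of $f$ is replaced by $\pm\kappa_f$ to agree with the inverted bit. A correct route then contributes $\frac{\tau_1}2\kappa_f^2(1+T(s,f))^2$ to $F$ if $f\ne\emptyset$, and nothing otherwise.

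a) The sub-problem of sample $s$ is
\begin{equation}\label{sub-a}
\min_{f\in\CE\cup\{\emptyset\}}T(s,f)\quad{\rm s.t.}\quad (s,f)\text{ is correct}.
\end{equation}
For equal widths, this minimizes $F$ over the correct routes of the sample. Denote the solution by $r_s=(s,f_s)$ and its cost by $T_s$. Ties are broken in a fixed order that starts with $\emptyset$.

b) The sub-problem of a neuron $\nu$ in layer $i$ minimizes $F$ over its rows of $\W_i$ and $\U_i$, with $\CV$ fixed. Let $\bv_s:=\bv^{i-1}_{r_s}$. Let $\sigma_s=1$ if the bit of $\nu$ on $r_s$ is $1$, and $\sigma_s=-1$ otherwise. The terms of $F$ that involve these rows can be made zero whenever $\bw$ satisfies
\begin{equation}\label{sub-b}
\sigma_s\ip{\bw}{\bv_s}>0,\qquad s\in[N].
\end{equation}

\section{Solving Sub-problems}\label{sec-sub}
System \eqref{sub-b} has $N$ inequalities, and it may have only polylogarithmically many unknowns. We show that it is nevertheless solvable for every neuron.

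\subsection{Solutions to sub-problem (\ref{sub-a})}
Normalize the codes by $\bz_r^i:=\sqrt{2/d_i}\,\bv_r^i$, and put $\eta:=C_1\sqrt{L/m}$. A symmetric matrix is \emph{regular} if its diagonal entries are within $\eta$ of $1$ and its other entries are within $\eta$ of $\rho$. A family of vectors is regular if its Gram matrix is. The constants $\rho$ and $C_1$ come from the next lemma, which adapts the repulsion argument of \cite{Das} to 0/1 activations and to routes.

\begin{lemma}\label{lem-geom}
There are absolute constants $\rho\in(1/2,9/10)$ and $C_0,C_1\ge1$ such that the following event $\CG$ has probability at least $1-e^{-L}$.\\
i) For $b\le i\le h-1$, the vectors $\bz_r^i$ of any routes with distinct samples form a regular family.\\
ii) The vectors $\bz_r^{h-1}$ of all routes form a regular family.
\end{lemma}

By ii), different flips of one sample behave like fresh attempts at its label. A cheap correct route should therefore exist. We also need the resulting constraints to be spread over the neurons. Define the \emph{load} of $\nu$ by
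\[
\Lambda_\nu:=\sum_{s=1}^N(1+T_s)^2\,\one\{a(\nu,r_s)\le2(1+T_s)\}.
\]

\begin{lemma}\label{lem-load}
There is $C_2=C_2(K,\varepsilon)\ge1$ such that, with probability at least $1-2\varepsilon/3$, the event $\CG$ holds and every labelling satisfies the following.\\
i) Each sample $s$ has a correct route among its $C_2L$ cheapest routes, and $T_s\le C_2L$.\\
ii) $\Lambda_\nu\le C_2(N\kappa_\nu+L^3)$ for every $\nu\in\CE$.
\end{lemma}

\subsection{Solvability of sub-problem (\ref{sub-b})}
Since $N\kappa_\nu=d(\nu)N/P$, the load of a neuron is a small fraction of its fan-in. Regularity alone controls the conditioning of only about $1/\eta$ codes. The next lemma shows that one further layer handles a number of codes proportional to the width.

\begin{lemma}\label{lem-sv}
There are absolute constants $c_1\in(0,1)$ and $\alpha\in(0,1/20]$ with the following property. Let $m\le d\le m^{3/2}$, and let $\bz_1,\dots,\bz_k$ be regular with $k\le c_1d$. Let $\bg_1,\dots,\bg_n$ be independent standard Gaussian vectors with $n\ge d/2$. With probability at least $1-e^{-c_1d}$, all $\bxi\in\R^k$ satisfy
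\[
\frac2d\sum_{j=1}^n\Big(\sum_{s=1}^k\xi_s\one\{\ip{\bg_j}{\bz_s}>0\}\Big)^2\ge\alpha\|\bxi\|^2 .
\]
\end{lemma}

Call a family of vectors \emph{well conditioned} if its Gram matrix is $\succeq\alpha\I$. A family of routes is well conditioned in layer $i$ if its vectors $\bz_r^i$ are. Empty families are well conditioned.

The routes that matter to a neuron are selected by the same random weights that produce their codes. A union bound over all families would lose a factor $\log N$. We avoid this loss by using the fact that small margins are rare.

\begin{definition}\label{def-light}
Let $\nu\in\CE$ lie in layer $\ell+1$. Let $B$ be a family of routes with distinct samples and with no flips after layer $\ell$. It is \emph{light} for $\nu$ if
\[
\textstyle\sum_{r\in B}\big(1+T(r)+a(\nu,r)\big)\le c_2\,d(\nu),\qquad c_2:=c_1/4 .
\]
It is \emph{admissible} if, for every $f\in\CE$, its routes that flip $f$ are well conditioned in the layer preceding $f$.
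\end{definition}

\begin{lemma}\label{lem-light}
With probability at least $1-e^{-L}$, either $\CG$ fails or the following holds for all $\nu\in\CE$: every admissible family that is light for $\nu$ is well conditioned in the layer preceding $\nu$.
\end{lemma}

A dual certificate against \eqref{sub-b} can be sparsified to a light family. This gives the central structural result.

\begin{theorem}\label{thm-sep}
There is $C_3=C_3(K,\varepsilon)$ such that the following holds with probability at least $1-\varepsilon$. For every labelling, the conclusions of Lemma \ref{lem-load} hold, and every $\nu\in\CE$ admits a vector $\bw^*$ with $\sigma_s\ip{\bw^*}{\bv_s}\ge\kappa_\nu$ for all $s\in[N]$ and
\[
\|\bw^*-\bw_\nu\|\le C_3\kappa_\nu\sqrt{N/P+L^3/m}\le\kappa_\nu .
\]
\end{theorem}

\subsection{Solving sub-problem (\ref{sub-b})}
Starting from $\bw=\bw_\nu$, we alternate two closed-form updates until \eqref{sub-b} holds:
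\begin{equation}\label{inner}
\begin{aligned}
u_s&\leftarrow\sigma_s\max\{\kappa_\nu,\ \sigma_s\ip{\bw}{\bv_s}\},\qquad s\in[N],\\
\bw&\leftarrow\bw+\tfrac1{Nd(\nu)}\textstyle\sum_{s=1}^N(u_s-\ip{\bw}{\bv_s})\,\bv_s .
\end{aligned}
\end{equation}
The first projects the pre-activations onto their target half-lines. The second is the least-squares weight step of \cite{ZZLX} with $\lambda=\gamma=0$. Together they form an instance of the CQ iteration \cite{Byrne}.

\section{Block Coordinate Descent}\label{sec-bcd}
\subsection{Algorithmic design}
Algorithm \ref{alg} makes one sweep over the sample blocks and one over the neuron blocks. Within each sweep, the blocks can be processed in parallel.

\begin{algorithm}[!ht]
\caption{BCD by samples and neurons for 0/1 DNNs}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\CW$ as in Assumption \ref{ass}, and $\CU,\CV$ by a forward pass.
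\FOR{each misclassified sample $s$}
\STATE Test its routes in order of increasing cost until one is correct. Write that route into column $s$ of $\CU$ and $\CV$.
\ENDFOR
\FOR{each neuron $\nu\in\CE$}
\STATE Repeat \eqref{inner} until \eqref{sub-b} holds. Set the weights of $\nu$ to $\bw$ and its pre-activations to $(\ip{\bw}{\bv_s})_{s\in[N]}$.
\ENDFOR
\RETURN $\CW$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}\label{thm-main}
Under Assumption \ref{ass}, with probability at least $1-\varepsilon$ over the initialization, the following statements hold for all $K^N$ labellings simultaneously.
\begin{itemize}[leftmargin=15pt]
\item[a)] Algorithm \ref{alg} tests at most $C_2L$ routes per sample and performs at most $Nd(\nu)$ iterations \eqref{inner} at each neuron $\nu$.
\item[b)] It ends with $F=0$. Hence it returns a global minimizer of \eqref{F}, and the network has zero training error. If $\tau_1\le1/N$, no block update increases $F$.
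\item[c)] Each trained row moves by at most $2C_3\kappa_\nu\sqrt{N/P+L^3/m}$.
\end{itemize}
\end{theorem}

\begin{remark}
A neuron with fan-in $d$ realizes at most $(N+1)^d$ patterns on $N$ fixed inputs. Any method that fits all binary labellings must therefore train neurons of total fan-in at least $N/\log_2(N+1)$. At polylogarithmic width, this requires training $N/{\rm polylog}\,N$ layers. So no argument about a single wide layer could give Theorem \ref{thm-main}.
\end{remark}

The next theorem needs only the Gaussian initialization. It shows that c) is optimal up to a constant factor whenever $N/P\ge L^3/m$.

\begin{theorem}\label{thm-lower}
Let the inputs be arbitrary and let $\Delta>0$. Consider the networks obtained from the initial one by moving each row $\bw_\nu$, $\nu\in\CE$, by at most $\Delta\kappa_\nu$. The expected number of labellings that they fit is at most
\[
\exp\big(5(\Delta N)^{2/3}P^{1/3}\big).
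\]
In particular, if $\Delta\le\frac1{100}\sqrt{N/P}$, then a uniformly random labelling is fitted by one of them with probability at most $2^{-N/2}$.
\end{theorem}

Take $\Delta=1$ in Theorems \ref{thm-sep} and \ref{thm-lower}. The rows have norm about $\sqrt2$, and allowing them to move by $\kappa_\nu$ gives a capacity of exactly order $P$.

\subsection{Some extensions}
We first return to the $\ell_{2,0}$ term of \eqref{OP}.

\begin{corollary}\label{cor-l20}
Fix $\delta$ and $\varepsilon$. Let $K=2$, $d_0\le\sqrt N$, and let $N$ be large. For inputs with pairwise angles at least $\delta$, there is an architecture on which Algorithm \ref{alg} fits all labellings with probability at least $1-\varepsilon$, with
\[
\textstyle\sum_i\|\W_i\|_{2,0}=O(\sqrt{N\log N}).
\]
For all but a $2^{-N/2}$ fraction of the labellings, every 0/1 DNN with zero training error has $\sum_i\|\W_i\|_{2,0}\ge c\sqrt{N/\log N}$.
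\end{corollary}

Fitting arbitrary labels says nothing about unseen inputs. A narrow first layer, however, turns the method into a consistent classifier. Prepend a fixed layer of $n$ Gaussian step neurons. Merge the samples that share a code in this layer, give each code its majority label, and discard the zero code. Then run Algorithm \ref{alg} on the distinct codes. The resulting network implements a random partition rule, of the kind studied in \cite{OT}.

\begin{corollary}\label{cor-risk}
Fix $k\ge2$ and $\varepsilon$. Let the samples be i.i.d., with $\bx$ on the unit sphere of $\R^{k+1}$, a class $y\in\{\pm1\}$, and $\E[y\,|\,\bx]$ $1$-Lipschitz in the angle. For large $N$ and $n=\lceil N^{1/(k+2)}\rceil$, the procedure above, on a suitable architecture with $O(N^{k/(k+2)})$ weights, has excess classification risk $O(N^{-1/(k+2)})$ with probability at least $1-2\varepsilon$.
\end{corollary}

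This is the minimax rate in dimension $k$ \cite{Yang}. No separation of the inputs is needed.

\section{Conclusion}
Deep 0/1 networks can be trained directly to zero error, from Gaussian weights and at a size linear in the number of samples. Their sensitivity to a single inverted neuron lets the trained layers share the data, so that each neuron is left with a solvable perceptron problem. Our results do not establish robustness to input noise or the learning of features in high dimension. Two further questions are whether $O(N/\log N)$ weights can be reached by training, and whether independent Gaussian weights allow linear size at bounded depth. By Theorem \ref{thm-lower}, the first would require larger weight changes than those used here.

\newpage
\onecolumn
\appendices
\section{Proofs of all theorems}

\subsection{Preliminaries}
The constant $C$ of Assumption \ref{ass} is chosen after all other constants. In particular, $m$ and $L$ are large and $\eta\le m^{-2/5}$. For $\nu\in\CE$ in layer $i$, the vector $\bg_\nu:=\sqrt{d(\nu)/2}\,\bw_\nu$ is standard Gaussian, and $\ip{\bw_\nu}{\bv_r^{i-1}}=\ip{\bg_\nu}{\bz_r^{i-1}}$. Let $\CG_i\supseteq\CG$ be the event that Lemma \ref{lem-geom} i) holds in layers $b,\dots,i$. It depends only on $\W_1,\dots,\W_i$. We use two Gaussian facts.

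\smallskip
(G1) A centred Gaussian vector $G\in\R^k$ with regular covariance can be represented as
\[
G_s=\mu_s\zeta+G'_s,\qquad \mu_s=\sqrt\rho+O(\eta),\qquad {\rm Cov}(G'_s,G'_t)=(1-\rho)\one\{s=t\}+O(\eta),
\]
where $\zeta\sim\mathcal N(0,1)$ is independent of the centred Gaussian vector $G'$.

Indeed, if $k\eta\le1-\rho$, then ${\rm Cov}(G)-\rho\one\one^\top$ is positive semidefinite by diagonal dominance, and we take $\mu_s=\sqrt\rho$. Otherwise $1/k=O(\eta)$. The average $\bar G$ of the coordinates then satisfies ${\rm Var}\,\bar G=\rho+O(\eta)$ and ${\rm Cov}(G_s,\bar G)=\rho+O(\eta)$. We take $\zeta=\bar G/\sqrt{{\rm Var}\,\bar G}$ and $\mu_s={\rm Cov}(G_s,\zeta)$.

Let $k_0:=\lfloor c/\eta\rfloor$ for a small absolute $c$. Since $1/10<1-\rho<1/2$ and $\alpha\le1/20$, every principal submatrix of order at most $k_0$ of ${\rm Cov}(G)$ or ${\rm Cov}(G')$ is $\succeq\alpha\I$. Those of ${\rm Cov}(G')$ are also $\preceq\I$.

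\smallskip
(G2) Let $\bz_1,\dots,\bz_k$ be well conditioned, let $\bg$ be standard Gaussian, and let $\kappa>0$. Then $(|\ip{\bg}{\bz_s}|/\kappa)_{s\in[k]}$ has density at most $(D\kappa)^k$ on $[0,\infty)^k$, where $D:=\sqrt{2/(\pi\alpha)}$. This holds because the Gram determinant is at least $\alpha^k$.

\subsection{Proof of Lemma \ref{lem-geom}}
\begin{proof}
There are at most $Nhm^{3/2}\le e^{2L}$ routes. Put $\varphi(x):=1-\arccos(x)/\pi$ and $\theta_0:=200L/m$.

Condition on the layers before $i$. Take two routes $r,r'$, possibly equal, whose vectors in layer $i-1$ are nonzero and form an angle $\theta$. Each row of $\W_i$ fires on both with probability $\varphi(\cos\theta)/2$, and on exactly one with probability $\theta/\pi$. The flips change each of these counts by at most $2$. By the inequalities of Hoeffding and Chernoff, with conditional probability at least $1-3e^{-7L}$,
\begin{equation}\label{eq-step}
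|\ip{\bz_r^i}{\bz_{r'}^i}-\varphi(\cos\theta)|\le5\sqrt{L/m},\qquad\text{and}\qquad
\|\bv_r^i-\bv_{r'}^i\|^2\ge d_i\theta/7\ \text{ if }\theta\ge\theta_0 .
\end{equation}
A union bound over at most $he^{4L}$ choices shows that \eqref{eq-step} always holds, with probability at least $1-e^{-L}$. We work on this event. Taking $r=r'$ shows inductively that all codes are nonzero and $\|\bz_r^i\|^2=1+O(\sqrt{L/m})$.

Nonzero vectors $\bv,\bv'\in\{0,1\}^d$ at angle $\theta$ satisfy
\begin{equation}\label{eq-ham}
\theta^2\ge\sin^2\theta\ge\|\bv-\bv'\|^2/(2d).
\end{equation}
To see this, assume $\|\bv\|\ge\|\bv'\|$. Then $\cos^2\theta\le\ip{\bv}{\bv'}/\|\bv\|^2$ and $\|\bv\|^2-\ip{\bv}{\bv'}\ge\|\bv-\bv'\|^2/2$.

By \eqref{eq-step} and \eqref{eq-ham}, an angle $\theta\ge\theta_0$ becomes at least $\sqrt{\theta/14}$ in the next layer. Assumption \ref{ass} gives $\theta_0\le\min\{\delta,(2m^{3/2})^{-1/2},1/14\}$. Routes of distinct samples have angle at least $\theta_0$ in layer $0$. Distinct routes of one sample have different codes in the first layer where either of them flips. That layer is at most $h-1-b$, and by \eqref{eq-ham} their angle there is at least $\theta_0$. In both cases, after $O(\log\log m)$ further layers the angle is in $[1/15,\pi/2]$ and stays there.

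On $[0,1]$, the function $\varphi$ is increasing and strictly convex, with $\varphi(1/2)>1/2$, $\varphi(9/10)<9/10$ and $\varphi(1)=1$. So it has a fixed point $\rho\in(1/2,9/10)$. The slope $(\varphi(x)-\rho)/(x-\rho)$ is positive, strictly increasing, and equal to $1$ at $x=1$. It is therefore at most an absolute constant $q<1$ on $[0,\cos(1/15)]$. From then on, the cosine $x_i$ of the angle in layer $i$ obeys
\[
|x_i-\rho|\le q|x_{i-1}-\rho|+O(\sqrt{L/m}).
\]
After $O(\log m)$ more layers, $x_i=\rho+O(\sqrt{L/m})$ permanently. Both claims follow for large enough absolute $C_0$ and $C_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-load}}
\begin{proof}
The route $r_s$ depends on the labelling only through $\by_s$. Hence the load of any labelling is at most the sum of the loads of the $K$ constant labellings, and it suffices to treat these. Fix one of them.

\smallskip
\emph{Step 1: the output layer.} Condition on hidden weights in $\CG$. The $K$ rows of $\W_h$ give $K$ independent Gaussian vectors indexed by all routes, with regular covariance. Decompose them by (G1), with common variables $\zeta_1,\dots,\zeta_K$. There are more than $1/\eta$ routes, so these variables are functions of the weights. Choose $Z=Z(K,\varepsilon)$ so that $\CH:=\{\max_j|\zeta_j|\le Z\}$ has conditional probability at least $1-\varepsilon/2$. This event does not depend on the labels.

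We claim that there is $p=p(K,\varepsilon)\in(0,1]$ such that any $J\le k_0$ routes satisfy
\begin{equation}\label{eq-out}
\PP(\CH\text{ holds and none of them is correct}\mid\W_1,\dots,\W_{h-1})\le2e^{-pJ}.
\end{equation}
Write the $JK$ residual outputs as $G'=\sqrt\alpha\,\Xi+\Xi'$, where $\Xi$ is standard Gaussian and $\Xi'$ is an independent centred Gaussian vector with covariance $\preceq\I$. Since $\E\exp(\|\Xi'\|^2/4)\le2^{JK/2}$, we have $\|\Xi'\|^2\le8JK$ except with probability $e^{-J}$. In that case, for at least $J/2$ routes, all $K$ entries of $\Xi'$ are at most $4\sqrt K$ in absolute value. Given $\Xi'$ and $(\zeta_j)$ in $\CH$, the outputs of these routes are independent $\mathcal N(0,\alpha)$ variables with shifts bounded by $Z+4\sqrt K$. So these routes are correct independently, each with probability at least some $p_0(K,Z)>0$. This proves \eqref{eq-out} with $p=p_0/2$.

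\smallskip
\emph{Step 2: the hidden layers.} Put $k:=\lceil L\rceil$ and $R:=\lceil32L/p\rceil$. Since $m\ge CL^5$, we have $kR\le k_0$, and $kR/m$ is as small as we wish. Fix at most $k$ distinct samples $s_l$ and integers $0\le t_l\le R$, and let $t:=\sum_lt_l$. Let $A$ be the event that, for each $l$, no route of $s_l$ with cost less than $t_l$ is correct. For $f\in\CE$, put $I_f:=\one\{T(s_l,f)<t_l\text{ for some }l\}$. Apply \eqref{eq-out} to $\min\{t,\sum_fI_f\}$ of these cheap routes. On $\CG$ this gives
\begin{equation}\label{eq-A}
\PP(\CH\cap A\mid\W_1,\dots,\W_{h-1})\le2\prod_{f\in\CE}e^{-pI_f}+2e^{-pt}.
\end{equation}
Let $f$ lie in layer $i$, and condition on earlier layers in $\CG_{i-1}$. Each event $\{T(s_l,f)<t_l\}$ has probability at least $0.7\kappa_ft_l$. By Bonferroni's inequality and (G2), $\PP(I_f=1)\ge0.7\kappa_ft-(D\kappa_ft)^2\ge\kappa_ft/2$. Hence
\begin{equation}\label{eq-I}
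\E[e^{-pI_f}\mid\W_1,\dots,\W_{i-1}]\le e^{-p\kappa_ft/4}\qquad\text{on }\CG_{i-1}.
\end{equation}

Now also fix $\nu\in\CE$ and routes $r^l=(s_l,f^l)$. Let $Q$ be the event that $a(\nu,r^l)\le2t_l+4$ and $T(r^l)\le2t_l+4$ for all $l$. Call $\nu$ and the neurons $f^l$ \emph{special}. The event $Q$ tests each special neuron on at most one code per sample, because the two conditions coincide when $f^l=\nu$. For a special neuron in layer $i$, these codes are well conditioned on $\CG_{i-1}$, so (G2) applies.

In \eqref{eq-A}, bound the factors of the special neurons by $1$. The other neurons satisfy $\sum_f\kappa_f\ge1-(k+1)/m\ge1/2$. Integrate the layers from the last to the first. Given the earlier layers, the rows of a layer are independent. Using (G2) for special rows and \eqref{eq-I} for the others, we obtain
\begin{equation}\label{eq-key}
\PP(\CG\cap\CH\cap A\cap Q)\le4\prod_le^{-pt_l/8}\,D\kappa_\nu(2t_l+4)\,\phi_l,\qquad
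\phi_l:=\begin{cases}1,&f^l\in\{\emptyset,\nu\},\\ D\kappa_{f^l}(2t_l+4),&\text{otherwise}.\end{cases}
\end{equation}

The same integration without $Q$, for one sample and $t=R$, gives $\PP(\CG\cap\CH\cap A)\le4e^{-4L}$. In this case (G2) also gives $\E[\one_\CG\exp(\sum_fI_f)]\le e^{2DR}$. So $\PP(\CG,\ \sum_fI_f>2DR+2L)\le e^{-2L}$. Take a union bound over samples and constant labellings. On $\CG\cap\CH$, outside an event of probability $4Ke^{-3L}+e^{-L}$, we get i) with all $T_s<R$.

\smallskip
\emph{Step 3: the load.} Let $X_s$ be the $s$th summand of $\Lambda_\nu$ on the event $\CG\cap\CH\cap\{\text{all }T_s<R\}$, and let $X_s=0$ elsewhere. For distinct $s_1,\dots,s_k$, split $\E\prod_lX_{s_l}$ according to the values $f^l=f_{s_l}$ and $t_l=\lfloor T_{s_l}\rfloor$. A nonzero product implies $A\cap Q$ and is at most $\prod_l(t_l+2)^2$. By \eqref{eq-key} and $\sum_f\kappa_f=1$,
\[
\E\prod_{l=1}^kX_{s_l}\le4(C'\kappa_\nu)^k,\qquad
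C':=\sum_{t\ge0}(t+2)^2e^{-pt/8}D(2t+4)\big(2+D(2t+4)\big).
\]
We finish with the symmetric moment method of \cite{SSS}. Since $0\le X_s\le(R+1)^2$, the sum of $\prod_lX_{s_l}$ over ordered $k$-tuples of distinct samples is at least $(\sum_sX_s-k(R+1)^2)_+^k$. By Markov's inequality,
\[
\PP\Big(\sum_sX_s>k(R+1)^2+e^4C'N\kappa_\nu\Big)\le4e^{-4L}.
\]
A union bound over at most $e^{2L}$ neurons and $K$ labellings gives ii). The total failure probability is at most $\varepsilon/2+2e^{-L}+8Ke^{-2L}\le2\varepsilon/3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-sv}}
\begin{proof}
Let $G_s:=\ip{\bg_1}{\bz_s}$. We first show that, for an absolute $c_0>0$ and every unit vector $\bxi$,
\begin{equation}\label{eq-sb}
\PP\Big(\Big|\sum_s\xi_s\one\{G_s>0\}\Big|\ge c_0\Big)\ge c_0 .
\end{equation}
Use (G1) and condition on a value of $\zeta$ with $|\zeta|\le1$. The sum becomes $S(H):=\sum_s\xi_s\one\{H_s>\theta_s\}$. Here $|\theta_s|\le4$, and $H$ is a centred Gaussian vector with unit variances and correlations $O(\eta)$.

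We remove the low-degree part of $S$ by an alternating sum over rotations. Let $H'$ be an independent copy of $H$, and put $X_s:=(H_s,H'_s)\in\R^2$. Define
\[
\psi_\theta(X):=\sum_{j=1}^{18}(-1)^j\one\{\ip X{\bu_j}>\theta\},\qquad \bu_j:=\big(\cos\tfrac{\pi j}9,\ \sin\tfrac{\pi j}9\big).
\]
Then $|\psi_\theta|\le9$, and
\begin{equation}\label{eq-rot}
M:=\sum_s\xi_s\psi_{\theta_s}(X_s)=\sum_{j=1}^{18}(-1)^jS\big(H\cos\tfrac{\pi j}9+H'\sin\tfrac{\pi j}9\big).
\end{equation}
Each argument of $S$ in \eqref{eq-rot} has the law of $H$. We need two properties of $\psi_\theta$.

First, $\E\psi_\theta(X_s)^2\ge c$ for $|\theta|\le4$. If $\theta=0$, exactly nine indicators equal $1$ almost everywhere, so $\psi_0$ is an odd integer. If $\theta\ne0$, the eighteen boundary lines are distinct, and $\psi_\theta$ jumps across each of them. Thus the expectation is positive for each $\theta$. It is continuous in $\theta$, which gives a uniform bound.

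Second, rotation by $\pi/9$ changes the sign of $\psi_\theta$. Its angular Fourier frequencies are therefore odd multiples of $9$. Hence it is orthogonal, under the Gaussian measure, to all polynomials of degree at most $8$.

Take an index $s$ and at most three other indices. Regressing $X_s$ on the others gives $X_s=\beta X'+\sqrt{1-\beta^2}X''$ with $0\le\beta=O(\eta)$. Here $X'$ and $X''$ are standard planar Gaussian vectors, $X'$ is determined by the others, and $X''$ is independent of them. Conditional expectation multiplies the Hermite component of degree $j$ by $\beta^j$. So the conditional expectation of $\psi_{\theta_s}(X_s)$ given the others has $L^2$ norm $O(\eta^9)$. It follows that a product of two or four factors $\psi_{\theta_s}(X_s)$ has mean $O(\eta^9)$ whenever some index occurs only once.

Since $\|\bxi\|_1^2\le k\le m^{3/2}$ and $\eta\le m^{-2/5}$,
\[
\E M^2\ge c-O(k\eta^9)\ge c/2,\qquad \E M^4\le3\cdot9^4+O(k^2\eta^9)=O(1).
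\]
The Paley--Zygmund inequality gives $\PP(|M|\ge c')\ge c'$ for an absolute $c'>0$. By \eqref{eq-rot}, $\PP(|S(H)|\ge c'/18)\ge c'/18$. As $\PP(|\zeta|\le1)>1/2$, this proves \eqref{eq-sb}.

The rest is the small-ball method \cite{KM}. The sets $\{\bv\in\R^k:|\ip\bxi\bv|\ge c_0\}$ are unions of two halfspaces, so they form a class of VC dimension $O(k)$. For $n$ independent samples, the expected largest deviation between empirical and true probabilities over such a class is $O(\sqrt{k/n})$ \cite[Theorem 8.3.23]{HDP}. This is at most $c_0/4$ if $c_1$ is small. By the bounded differences inequality, the deviation exceeds $c_0/2$ with probability at most $\exp(-nc_0^2/8)\le e^{-c_1d}$. Otherwise, for every unit $\bxi$, at least $c_0n/2$ of the squares in the statement are at least $c_0^2$. We take $\alpha:=\min\{c_0^3/2,1/20\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-light}}
\begin{proof}
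Fix $\nu$ in layer $\ell+1$, and put $d:=d_\ell=d(\nu)$. Subfamilies of a light admissible family are light and admissible. So a minimal counterexample has the form $B=B'\cup\{r_0\}$ with $|B|\le c_2d$, where
\begin{equation}\label{eq-min}
B'\text{ is light, admissible and well conditioned in layer }\ell,\text{ while }B\text{ is not well conditioned in layer }\ell.
\end{equation}
Fix $B'$ and $r_0$ as sets of indices. We bound the probability that $\CG$ and \eqref{eq-min} both hold.

For $f\in\CE$ in a layer at most $\ell$, let $B'_f$ be the routes of $B'$ that flip $f$. Define
\begin{align*}
\Phi_f&:=\one\{B'_f\text{ is well conditioned in the layer preceding }f\}\prod_{r\in B'_f}e^{-T(r)},\\
\Phi_\nu&:=\one\{B'\text{ is well conditioned in layer }\ell\}\prod_{r\in B'}e^{-a(\nu,r)}.
\end{align*}
Given the layers before $f$, the variable $\Phi_f$ depends only on the row of $f$. By (G2), its conditional mean is at most $(D\kappa_f)^{|B'_f|}$. Likewise, the conditional mean of $\Phi_\nu$ is at most $(D\kappa_\nu)^{|B'|}$.

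At least $d/2$ neurons of layer $\ell$ are flipped by no route of $B$. Let $\Psi$ indicate that $\CG_{\ell-1}$ holds and that the conclusion of Lemma \ref{lem-sv} fails for the rows of these neurons and the vectors $\bz_r^{\ell-1}$, $r\in B$. These vectors are regular on $\CG_{\ell-1}$, because $\ell-1\ge b$. Given the layers before $\ell$, the variable $\Psi$ has mean at most $e^{-c_1d}$. It is also conditionally independent of the factors $\Phi_f$ of layer $\ell$, since it involves different rows.

If $\CG$ and \eqref{eq-min} hold, then $\Psi=1$, and lightness gives $\Phi_\nu\prod_f\Phi_f\ge e^{-c_2d}$. Apply Markov's inequality and integrate the layers from $\ell+1$ down to $1$. The probability is at most
\[
e^{c_2d}\,\E\Big[\Psi\,\Phi_\nu\prod_f\Phi_f\Big]\le e^{(c_2-c_1)d}\,(D\kappa_\nu)^{|B'|}\prod_f(D\kappa_f)^{|B'_f|}.
\]
Now sum over $B'$. Each sample is absent, present without a flip, or present with a flip $f$. Hence
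\[
\sum_{B'}(D\kappa_\nu)^{|B'|}\prod_f(D\kappa_f)^{|B'_f|}\le\Big(1+D\kappa_\nu+D^2\kappa_\nu\sum_f\kappa_f\Big)^N\le\exp\Big((D+D^2)\frac NPd\Big)\le e^{c_1d/4},
\]
where the last step uses $P\ge CN$. There are at most $e^{4L}$ pairs $(\nu,r_0)$. The total probability is therefore at most $e^{4L-c_1m/2}\le e^{-L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sep}}
\begin{proof}
The events of Lemmas \ref{lem-load} and \ref{lem-light} hold together with probability at least $1-\varepsilon$. Fix such weights and any labelling. For $\nu\in\CE$, put $\bar\Lambda_\nu:=C_2(N\kappa_\nu+L^3)$. For large $C$,
\begin{equation}\label{eq-small}
\Lambda_\nu\le\bar\Lambda_\nu\le10^{-4}\alpha c_2\,d(\nu).
\end{equation}

\emph{Step 1: the chosen routes are admissible.} Fix $f\in\CE$, and consider the unflipped routes $(s,\emptyset)$ of the samples with $f_s=f$. This family is trivially admissible. On it, the margin of $f$ equals $T_s$. The sum in Definition \ref{def-light} is therefore $\sum_{s:f_s=f}(1+T_s)\le\Lambda_f$, and the family is light for $f$. By Lemma \ref{lem-light}, it is well conditioned in the layer preceding $f$. In that layer its codes are those of the routes $r_s$.

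Now fix $\nu$ in layer $\ell+1$. Write $d=d(\nu)$, $\kappa=\kappa_\nu$, $\bar\Lambda=\bar\Lambda_\nu$, and
\[
\bz_s:=\bz^\ell_{r_s},\qquad a_s:=a(\nu,r_s),\qquad \omega_s:=1+T_s+a_s .
\]
If $r_s$ flips after layer $\ell$, we may replace it by $(s,\emptyset)$. This preserves $\bz_s$ and $a_s$ and does not increase the cost. The resulting family is admissible by the previous paragraph. So Lemma \ref{lem-light} gives
\begin{equation}\label{eq-wc}
\{\bz_s\}_{s\in S}\text{ is well conditioned whenever }\sum_{s\in S}\omega_s\le c_2d .
\end{equation}

\emph{Step 2: duality.} We seek $\bw^*=\bw_\nu+\kappa\sqrt{2/d}\,\bq$. The required inequalities become
\begin{equation}\label{eq-primal}
\sigma_s\ip{\bq}{\bz_s}\ge\beta_s,\qquad\text{where }\beta_s:=\begin{cases}1+T_s,&f_s=\nu,\\1-a_s,&f_s\ne\nu.\end{cases}
\end{equation}
Let $\chi_s:=(1+T_s)\one\{a_s\le2(1+T_s)\}$, so that $\sum_s\chi_s^2=\Lambda_\nu$. We have
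\begin{equation}\label{eq-beta}
\beta_s\le2\chi_s-\omega_s/3 .
\end{equation}
Indeed, if $a_s\le2(1+T_s)$, then $\beta_s\le\chi_s$ and $\omega_s\le3\chi_s$. Otherwise $f_s\ne\nu$, $\beta_s\le-a_s/2$ and $\omega_s\le3a_s/2$.

Write ${\bf Z}\bxi:=\sum_s\xi_s\sigma_s\bz_s$. By the minimax theorem, \eqref{eq-primal} has a solution with $\|\bq\|\le8\sqrt{\bar\Lambda/\alpha}$ provided that
\begin{equation}\label{eq-dual}
\sum_s\xi_s\beta_s\le8\sqrt{\bar\Lambda/\alpha}\ \|{\bf Z}\bxi\|\qquad\text{for all }\bxi\ge0 .
\end{equation}
We may assume $\|\bxi\|=1$ and $\sum_s\xi_s\beta_s>0$. Then \eqref{eq-beta} and the Cauchy--Schwarz inequality give
\[
\sum_s\xi_s\beta_s\le2\sqrt{\bar\Lambda},\qquad \sum_s\xi_s\le\sum_s\xi_s\omega_s\le A:=6\sqrt{\bar\Lambda}.
\]
It remains to prove that $\|{\bf Z}\bxi\|^2\ge\alpha/16$.

\smallskip
\emph{Step 3: sparsification.} We use a weighted form of Maurey's sampling argument, as applied to restricted eigenvalues in \cite{Oli,LM}. Put $\theta:=\alpha/(64A)$ and $p_s:=\min\{1,\xi_s/\theta\}$. Independently for each $s$, let $\tilde\xi_s=\xi_s/p_s$ with probability $p_s$, and $\tilde\xi_s=0$ otherwise. Then $\E\tilde\bxi=\bxi$ and ${\rm Var}\,\tilde\xi_s\le\theta\xi_s$. Using $\|\bz_s\|^2\le2$ and \eqref{eq-small}, we get
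\[
\E\|\tilde\bxi-\bxi\|^2\le\frac\alpha{64},\qquad
\E\|{\bf Z}\tilde\bxi\|^2\le\|{\bf Z}\bxi\|^2+\frac\alpha{32},\qquad
\E\sum_{s:\tilde\xi_s\ne0}\omega_s\le\frac A\theta=\frac{2304\,\bar\Lambda}\alpha\le\frac{c_2d}4 .
\]
By Markov's inequality, with probability at least $1/2$ we have $\|\tilde\bxi\|\ge1/2$ and the support of $\tilde\bxi$ satisfies the condition in \eqref{eq-wc}. On this event, $\|{\bf Z}\tilde\bxi\|^2\ge\alpha/4$. Hence $\|{\bf Z}\bxi\|^2\ge\alpha/8-\alpha/32\ge\alpha/16$, which proves \eqref{eq-dual}.

Finally,
\[
\|\bw^*-\bw_\nu\|\le8\kappa\sqrt{\frac{2\bar\Lambda}{\alpha d}}\le C_3\kappa\sqrt{\frac NP+\frac{L^3}m},\qquad C_3:=8\sqrt{2C_2/\alpha}.
\]
The right-hand side is at most $\kappa$ for large $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
\begin{proof}
Work on the event of Theorem \ref{thm-sep}. Lemma \ref{lem-load} i) bounds the number of tested routes.

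Fix $\nu$ and let $\bw^*$ be given by Theorem \ref{thm-sep}. In one iteration \eqref{inner}, put $\xi_s:=(\kappa_\nu-\sigma_s\ip\bw{\bv_s})_+$ and $\bq:=\sum_s\xi_s\sigma_s\bv_s$. The new iterate is $\bw^+=\bw+\bq/(Nd(\nu))$. We have $\ip\bq{\bw^*-\bw}\ge\|\bxi\|^2$ and $\|\bq\|^2\le Nd(\nu)\|\bxi\|^2$. Therefore
\[
\|\bw^+-\bw^*\|^2\le\|\bw-\bw^*\|^2-\frac{\|\bxi\|^2}{Nd(\nu)} .
\]
While \eqref{sub-b} fails, $\|\bxi\|\ge\kappa_\nu$. Since $\|\bw_\nu-\bw^*\|\le\kappa_\nu$, at most $Nd(\nu)$ iterations occur. Moreover, every iterate is within $2\|\bw^*-\bw_\nu\|$ of $\bw_\nu$. This proves a) and c).

After the first sweep, the first and third terms of \eqref{F} vanish. The second term is nonzero only in rows that belong to $\CE$. Each neuron update makes its row of the second term zero and, by \eqref{sub-b}, keeps the third term zero. So $F=0$ at the end.

A sample update removes a loss of at least $1/(2N)$. It adds a penalty of at most $\frac{\tau_1}2(1+C_2L)^2/m^2\le\tau_1/2$. Hence it does not increase $F$ when $\tau_1\le1/N$. This proves b).
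\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}
\begin{proof}
Fix vectors $\bv_1,\dots,\bv_N$. Let $B$ be the closed ball of radius $R$ around a standard Gaussian vector $\bg$. We first count the patterns $(\one\{\ip\bw{\bv_s}>0\})_{s\in[N]}$ with $\bw\in B$. By Pajor's lemma \cite{Pajor}, the size of a family of binary patterns is at most the number of index sets that it shatters.

Suppose that $S$ is shattered and $|S|=k\ge1$. The vectors $\bv_s$, $s\in S$, are linearly independent. Otherwise there is a relation $\sum_{s\in S}\xi_s\bv_s=0$ with some $\xi_s>0$, and it excludes the pattern $(\one\{\xi_s>0\})_{s\in S}$. Moreover, the image of $B$ under $\bw\mapsto(\ip\bw{\bv_s})_{s\in S}$ is compact, convex, and meets every closed orthant. By the separation theorem, it contains $0$. So the projection of $\bg$ onto the span of these vectors has norm at most $R$. This has probability at most
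\[
\frac{(R^2/2)^{k/2}}{\Gamma(k/2+1)}\le\Big(\frac{eR^2}k\Big)^{k/2}.
\]
With $x:=(NR)^{2/3}$, the expected number of patterns is thus at most
\[
1+\sum_{k\ge1}\Big(\frac{eN}k\Big)^k\Big(\frac{eR^2}k\Big)^{k/2}=1+\sum_{k\ge1}\Big(\frac{ex}k\Big)^{3k/2}\le\Big(\sum_{k\ge0}\frac{(ex)^k}{k!}\Big)^{3/2}\le e^{5x}.
\]

For a neuron $\nu$, the radius in standard Gaussian scale is $R=\Delta\kappa_\nu\sqrt{d(\nu)/2}$. Hence $x\le(\Delta N/P)^{2/3}d(\nu)$. The set of reachable code matrices in layer $i-1$ depends only on $\W_1,\dots,\W_{i-1}$. For each such matrix, the pattern counts of the neurons of layer $i$ are conditionally independent, and an untrained neuron has one pattern. By induction on the layers, the expected number of reachable outputs is at most
\[
\prod_{\nu\in\CE}\exp\big(5(\Delta N/P)^{2/3}d(\nu)\big)=\exp\big(5(\Delta N)^{2/3}P^{1/3}\big).
\]
For $\Delta\le\frac1{100}\sqrt{N/P}$ this is at most $e^{N/4}\le2^{N/2}$, while there are at least $2^N$ labellings.
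\end{proof}

\subsection{Proof of Corollary \ref{cor-l20}}
\begin{proof}
Take all hidden widths equal to $m=\lceil\sqrt{N/\ln N}\rceil$, and $h=\lceil C'\ln N\rceil$ with $C'$ large. Assumption \ref{ass} holds for large $N$. The number of columns is at most $d_0+hm=O(\sqrt{N\log N})$.

Conversely, suppose that $\sum_i\|\W_i\|_{2,0}\le n$. Delete the inputs and hidden neurons whose outgoing columns vanish. At most $n$ remain, and there are at most $2^{d_0+n}$ choices for the remaining inputs and layer widths. Each remaining neuron, and the comparison of the two outputs, has fan-in at most $n$. So each realizes at most $(N+1)^n$ patterns on given inputs. These networks therefore fit at most $2^{d_0+n}(N+1)^{n(n+1)}$ labellings. This is at most $2^{N/2}$ when $n\le c\sqrt{N/\log N}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor-risk}}
\begin{proof}
Constants in this proof may depend on $k$ and $\varepsilon$. The first layer divides the sphere into $M=O(n^k)$ cells of constant code. By \eqref{eq-ham}, distinct nonzero codes have angles at least $(2n)^{-1/2}$. Take the remaining hidden widths equal to $m=\lceil n^{3/4}\rceil$, and let the depth be a large multiple of $\ln m+n^k/m^2$. There are $O(n^k)$ weights, and Assumption \ref{ass} holds for the merged data when $N$ is large. By Theorem \ref{thm-main}, with probability at least $1-\varepsilon$ the network outputs the majority label on every occupied cell with a nonzero code.

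Let ${\rm rad}(\bx)$ be the supremum of the angles between $\bx$ and the points of its cell. Fix $\bx$ and $0<t\le1$. Cover the unit sphere of $\bx^\perp$ by $O(1)$ caps of radius $1/2$. For each cap, a Gaussian row $\bw$ has probability $\Omega(t)$ of satisfying both $0<\ip\bw\bx<t/2$ and $\ip\bw\bu\le-1$ for all $\bu$ in the cap. Such a row separates $\bx$ from every $\bx\cos\theta+\bu\sin\theta$ with $\bu$ in the cap and $\theta\in[t,\pi]$. Hence $\PP({\rm rad}(\bx)>t)=O(e^{-\Omega(nt)})$, and $\E\,{\rm rad}(\bx)=O(1/n)$.

Let $\mu$ be the law of $\bx$, and let $\phi(\bx):=\E[y\,|\,\bx]$. For a cell $A$, put $I_A:=\int_A\phi\,d\mu$ and $\hat I_A:=\frac1N\sum_{\bx_s\in A}y_s$. If the network outputs the majority label $\hat y$ on $A$, then $A$ contributes
\[
\frac12\Big(\int_A|\phi|\,d\mu-|I_A|\Big)+\frac12\big(|I_A|-\hat yI_A\big)\le\int_A{\rm rad}\,d\mu+|\hat I_A-I_A|
\]
to the excess risk. Any other cell contributes at most $\mu(A)$.

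Given the first layer, $\E\sum_A|\hat I_A-I_A|\le\sum_A\sqrt{\mu(A)/N}\le\sqrt{M/N}$, and the unoccupied cells have expected mass at most $M/N$. The cell with zero code has expected mass $2^{-n}$. The sum of all these bounds has expectation $O(1/n+\sqrt{n^k/N})=O(N^{-1/(k+2)})$. Markov's inequality completes the proof.
\end{proof}

\end{document}
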